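\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathsf{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Universality without Adaptivity:\\ A Re-centered Popov Mirror-Prox Method for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a method for monotone variational inequalities can be universal without being adaptive. We re-center the distance-generating function of Popov mirror-prox at a running average of the iterates, and we fix all step sizes and averaging weights from the iteration budget $T$ alone. The same run has dual gap $O(1/T)$ for Lipschitz mappings, $O((\ln T/T)^{(1+\nu)/2})$ for H\"older mappings of every exponent $\nu\in(0,1)$, and $O(1/\sqrt T)$ for noisy or discontinuous mappings. This holds on any compact convex set and in any norm, with no line search, no AdaGrad-type rule and no selection among runs. We also prove two lower bounds for non-increasing predetermined step sizes. The logarithm is necessary for almost every $\nu$, whatever anchors, restarts and averaging are added to the projection steps. Without re-centering, the Popov method with bounded steps loses a power of $T$ as soon as it has to serve two exponents.
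\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequalities (VIs) describe convex minimization, saddle-point problems and equilibria of games in one language \cite{FP}. How fast a monotone VI can be solved depends on the variation of its mapping $F$. Chakraborty and Nedi\'c \cite{CN} measure this variation by the condition
\begin{equation}\label{growth}
\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu+M_\nu,\qquad\forall x,y\in X,
\end{equation}
which covers Lipschitz, H\"older and discontinuous mappings. They analyze mirror-prox \cite{Nem,JNT} with Popov's single-call updates \cite{Popov}. Their step sizes are \emph{predetermined}, that is, fixed before any mapping value is seen. With no problem parameter in the step sizes, they bound the dual gap by $O(1/\sqrt T)$. For an exactly evaluated H\"older mapping they obtain the rate $O(T^{-(1+\nu)/2})$ of \cite{Nem}, which we call the tuned rate. This requires putting $\nu$ into the step size, and they conclude that $\nu$ has to be known.

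The known ways around this requirement all react to the data. Following Nesterov's universal gradient methods \cite{Nes}, one can use a line search \cite{Sto} or compute the step size from observed mapping values \cite{BL,EN,Kli}. The recent method of \cite{CRSN} is of the second kind and attains the tuned rates for stochastic VIs in Euclidean spaces. One can also try $O(\ln T)$ constant step sizes and keep the run with the best accuracy certificate \cite{NOR}. We ask whether any such reaction is needed. Can one list of coefficients, including those of the output, serve all H\"older classes at once?

A natural attempt is to sweep the step size from large to small. In minimization, such annealing makes gradient methods robust to unknown constants \cite{Ge,Vas,AK}. The reason, visible in last-iterate analyses \cite{SZ,ZG}, is that small steps hardly increase an objective value that is already good. In a VI, however, the iterates circle around the solution. The progress is held by their average, and the window that should be averaged depends on $\nu$. Theorem~\ref{thm:plain} shows that this defeats annealing for the method of \cite{CN}.

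Our remedy is to make the running average the center of the distance-generating function. In the Euclidean case this is a form of recursive regularization, introduced by Allen-Zhu \cite{AZ} and carried over to monotone problems in \cite{CL,JLZ,Ala}. The closest algorithms are the single-loop versions of Chen and Luo \cite{CL} and Lee and Kim \cite{LK}. Those works use regularization to make the residual of a Lipschitz mapping small. We use it for another purpose, through an inequality that can be started at any iteration and holds in any norm. Centering at an average of past iterates also appears in online learning \cite{CO}, and translated prox functions appear in restart schemes \cite{JN}. Lower bounds for predetermined methods in smooth minimization were given in \cite{AS}.

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
Method & Step sizes depend on & Lipschitz & H\"older & Noise or jumps\\
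\midrule
\cite{CN} & $T$ & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$\\
\cite{Nem,CN} & $T$ and the class & $T^{-1}$ & $T^{-(1+\nu)/2}$ & $T^{-1/2}$\\
\cite{CRSN} & observed values & $T^{-1}$ & $T^{-(1+\nu)/2}$ & $T^{-1/2}$\\
Theorem~\ref{thm:univ} & $T$ & $T^{-1}$ & $(T/\ln T)^{-(1+\nu)/2}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Rates for the (expected) dual gap of a monotone VI on a compact set.}\label{tab}
\end{table}

\smallskip\noindent\textbf{Contributions and flow of the paper:} We give what is, to our knowledge, the first method with predetermined coefficients that attains the tuned rates of all H\"older classes up to a logarithm; see Table~\ref{tab}. We also show that replacing $T$ by $T/\ln T$ is the exact price of a non-increasing predetermined schedule, within a class of projection schemes that contains our method. Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:alg} presents the algorithm and its basic relations. Section~\ref{sec:rates} proves a bound for arbitrary step sizes and derives the rates from it. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

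\smallskip\noindent\textbf{Notations:} The space $\R^n$ carries the standard inner product and an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $f^*$ for the convex conjugate of $f$, $\Pi_X$ for the Euclidean projection on $X$, and $[p]_i$ for the $i$th coordinate of $p$. The letter $C$ stands for absolute constants.

\section{Problem Formulation and Assumptions}\label{sec:problem}

The accuracy of a point $x\in X$ for VI$(X,F)$ is measured by the dual gap function
\[
G(x)=\sup_{w\in X}\la F(w),x-w\ra ,
\]
which is non-negative and vanishes exactly at the Minty solutions.

\begin{assumption}\label{as:F}
The set $X\subset\R^n$ is non-empty, convex and compact. The mapping $F:X\to\R^n$ is measurable and monotone, i.e., $\la F(x)-F(y),x-y\ra\ge0$ on $X$. It satisfies \eqref{growth} for some $\nu\ge0$, $L_\nu>0$ and $M_\nu\ge0$.
\end{assumption}

The method evaluates the mapping at points $y_0,y_1,\dots$ and receives samples $g_t=\widehat F(y_t,\xi_t)$. Let $b_t=F(y_t)-g_t$, and let $\mathcal F_{t-1}$ be the history before $\xi_t$ is drawn.

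\begin{assumption}\label{as:noise}
For all $t\ge0$, $\E[b_t\mid\mathcal F_{t-1}]=0$ and $\E[\|b_t\|_*^2\mid\mathcal F_{t-1}]\le\sigma^2$.
\end{assumption}

Since we will translate the distance-generating function, we need it on the whole space.

\begin{assumption}\label{as:h}
The function $h:\R^n\to\R$ is differentiable, $1$-strongly convex with respect to $\|\cdot\|$, and satisfies $h(\theta u)=\theta^2h(u)$ for all $\theta\in\R$. The constant $R>0$ satisfies $2h(x-y)\le R^2$ for all $x,y\in X$.
\end{assumption}

The constant $R$ appears only in the analysis. In the Euclidean case, $h=\frac12\|\cdot\|_2^2$ and $R$ is the diameter of $X$. For the $\ell_p$-norm with $1<p\le2$, one takes $h=\|\cdot\|_p^2/(2p-2)$. For the $\ell_1$-norm and $n\ge3$, one takes $h=\frac12e^2\ln n\,\|\cdot\|_p^2$ with $p=1+1/\ln n$, which gives $R^2=O(\ln n)$ on the simplex. In fact, every Bregman setup allowed in \cite{CN} yields such a function; see \cite{SST} for related existence results.

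\begin{lemma}\label{lem:h}
Let $\psi$ be continuously differentiable and $\alpha$-strongly convex on $X$, and let its Bregman divergence be at most $D>0$ on $X\times X$. Then Assumption~\ref{as:h} holds for some function $h$ with $R^2=80D/\alpha$.
\end{lemma}

We prove Lemma~\ref{lem:h} in Appendix~\ref{app:h}. Our bounds count mapping evaluations; a prox step for this $h$ may cost more than a prox step for $\psi$.

We use the following duality \cite[Theorem 5.26]{Beck}: a proper closed convex function is $\alpha$-strongly convex for $\|\cdot\|$ if and only if its conjugate is finite and has a $(1/\alpha)$-Lipschitz gradient for $\|\cdot\|_*$. Under Assumption~\ref{as:h}, $|u|=\sqrt{2h(u)}$ is a norm with $\|u\|\le|u|$. If $|\cdot|_*$ is its dual norm, then $h^*=\frac12|\cdot|_*^2$ and
\begin{equation}\label{smooth}
h^*(v+v')\le h^*(v)+\la v',\nabla h^*(v)\ra+\tfrac12\|v'\|_*^2 .
\end{equation}
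Moreover, $\nabla h(\theta u)=\theta\nabla h(u)$, $\la\nabla h(u),u\ra=|u|^2$ and $|\nabla h(u)|_*=|u|$. Hence the Bregman divergence of $h$ is $B(u,u')=\frac12|u|^2+\frac12|u'|^2-\la\nabla h(u'),u\ra$, and
\begin{equation}\label{breg}
\max\big\{\|u-u'\|^2,\ (|u|-|u'|)^2\big\}\le 2B(u,u')\le(|u|+|u'|)^2 .
\end{equation}

\section{Re-centered Popov Mirror-Prox}\label{sec:alg}

\subsection{The Algorithm}

The input consists of step sizes $\gamma_1,\dots,\gamma_T>0$ and an index $0\le\tau<T$ after which the output is averaged. The other coefficients come from the tail sums of the step sizes:
\[
\lambda_T=\sum_{t=\tau+1}^T\gamma_t,\qquad \lambda_{t-1}=\lambda_t+\gamma_t,\qquad \beta_t=\frac{\gamma_t}{\lambda_{t-1}},\qquad A_t=\frac1{\lambda_t},\qquad a_t=A_t-A_{t-1}.
\]
Thus $0<\beta_t<1$, $A_{t-1}=(1-\beta_t)A_t$, $a_t=\beta_tA_t=\gamma_tA_{t-1}A_t$ and $A_T=2A_\tau$. Starting from $x_0=y_0=z_0\in X$, for $t=1,\dots,T$ we put $v_t=(1-\beta_t)\nabla h(x_{t-1}-z_{t-1})$ and compute
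\begin{align}
y_t&=\argmin_{x\in X}\big[\la\gamma_tg_{t-1}-v_t,x\ra+h(x-z_{t-1})\big],\label{ystep}\\
z_t&=(1-\beta_t)z_{t-1}+\beta_ty_t,\label{zstep}\\
x_t&=\argmin_{x\in X}\big[(1-\beta_t)\la\gamma_tg_t-v_t,x\ra+h(x-z_t)\big].\label{xstep}
\end{align}
The method uses the $T+1$ samples $g_0,\dots,g_T$. Its output is the convex combination
\[
\bar y=\frac1{A_\tau}\sum_{t=\tau+1}^Ta_ty_t .
\]
Setting $\beta_t=0$ in \eqref{ystep}--\eqref{xstep} gives back the updates of \cite{CN} with $\psi=h(\cdot-z_0)$. In the Euclidean case, with $u_t=(1-\beta_t)x_{t-1}+\beta_tz_{t-1}$, the two prox steps read
\begin{equation}\label{euclid}
y_t=\Pi_X[u_t-\gamma_tg_{t-1}],\qquad x_t=\Pi_X[(1-\beta_t)(u_t-\gamma_tg_t)+\beta_ty_t].
\end{equation}

\subsection{Preliminary Results}

Assumptions~\ref{as:F}--\ref{as:h} are in force in this subsection and in Section~\ref{sec:rates}. The regularity of $F$ enters through the quantity $\delta(\gamma)\ge0$ defined by
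\[
\delta(\gamma)^2=\sup_{x,y\in X}\Big\{\|F(x)-F(y)\|_*^2-\frac{\|x-y\|^2}{12\gamma^2}\Big\}.
\]
It is the part of the variation of $F$ that a step of size $\gamma$ cannot absorb. We always have $\delta(\gamma)\le L_\nu R^\nu+M_\nu$.

A \emph{halving schedule} consists of $K$ consecutive blocks. Block $k$ has $N_k$ iterations with a common step size $\eta_k$, where $\eta_{k+1}=\eta_k/2$. The output is averaged over the last block, so $\tau=T-N_K$.

\begin{lemma}\label{lem:block}
Consider a halving schedule whose blocks all have length at least $N>0$. Let $s$ be the number of iterations before block $k$.
\begin{enumerate}[i)]
\item We have $\lambda_s\ge N_k\eta_k$ and $\beta_t\le2/N$ for all $t$. The sum of $\beta_t^2$ over any one block is at most $2/N$.
\item If $\nu\in(0,1]$ and $5L_\nu\eta_k\le r^{1-\nu}$ for some $r>0$, then
\[
\sum_{t>s}\beta_t^2\delta(\gamma_t)^2\le\frac{6L_\nu^2r^{2\nu}}{\nu N}+\frac{4KM_\nu^2}{N}.
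\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:block}. We turn to the iterates, which we measure from the moving center in units of $\lambda_t$. For $t\ge0$ and $w\in X$, define
\begin{gather*}
d_t=A_t(x_t-z_t),\qquad e_t=A_t(y_t-z_t),\\
V_t=h(d_t)+\tfrac12B(d_t,e_t),\qquad \Phi_t(w)=A_t\la\nabla h(d_t),w-z_t\ra-V_t .
\end{gather*}
By \eqref{zstep}, for $t\ge1$,
\begin{equation}\label{key}
A_tz_t=A_{t-1}z_{t-1}+a_ty_t,\qquad e_t=A_{t-1}(y_t-z_{t-1}).
\end{equation}
The second identity is the purpose of the design: at $y_t$, the shift of the center cancels the change of scale. From \eqref{breg} we get $V_t\ge\frac12|d_t|^2+\frac14(|e_t|-|d_t|)^2$. Using $(p+q)^2\le6(p^2/2+q^2/4)$ and $x_t,y_t,z_t\in X$, we obtain
\begin{equation}\label{Vbounds}
|d_t|^2\le2V_t,\qquad |e_t|^2\le6V_t,\qquad |d_t|,|e_t|\le A_tR,\qquad V_t\le\tfrac32A_t^2R^2 .
\end{equation}

\begin{lemma}\label{lem:step}
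For all $1\le t\le T$ and $w\in X$,
\[
a_t\la g_t,y_t-w\ra\le\Phi_t(w)-\Phi_{t-1}(w)+\beta_t^2\big(2\delta(\gamma_t)^2+4\|b_t\|_*^2+4\|b_{t-1}\|_*^2\big).
\]
\end{lemma}

\begin{proof}
Test the optimality condition of \eqref{xstep} at $w$ and multiply it by $A_t^2$. Test that of \eqref{ystep} at $x_t$ and multiply it by $A_{t-1}A_t$. By the homogeneity of $\nabla h$ and \eqref{key},
\begin{align*}
a_t\la g_t,x_t-w\ra&\le\la A_t\nabla h(d_t)-A_{t-1}\nabla h(d_{t-1}),w-x_t\ra,\\
a_t\la g_{t-1},y_t-x_t\ra&\le\la A_t\nabla h(e_t)-A_{t-1}\nabla h(d_{t-1}),x_t-y_t\ra .
\end{align*}
Let $\ell_t=h(d_t)+A_t\la\nabla h(d_t),w-x_t\ra$. Since $d_t-e_t=A_t(x_t-y_t)$ and $e_t-d_{t-1}=A_{t-1}(y_t-x_{t-1})$, the two right-hand sides add up to the sum of the three terms
\begin{align*}
A_t\la\nabla h(d_t),w-x_t\ra&=\ell_t-h(d_t),\\
A_t\la\nabla h(e_t),x_t-y_t\ra&=h(d_t)-h(e_t)-B(d_t,e_t),\\
-A_{t-1}\la\nabla h(d_{t-1}),w-y_t\ra&=h(e_t)-\ell_{t-1}-B(e_t,d_{t-1}).
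\end{align*}
Therefore
\[
a_t\la g_t,y_t-w\ra\le\ell_t-\ell_{t-1}-B(d_t,e_t)-B(e_t,d_{t-1})+\beta_t\la g_t-g_{t-1},e_t-d_t\ra .
\]
By Young's inequality and \eqref{breg}, the last term is at most $\beta_t^2\|g_t-g_{t-1}\|_*^2+\frac12B(d_t,e_t)$. Also, $\la\nabla h(d_t),d_t\ra=2h(d_t)$ gives $\ell_t=\Phi_t(w)+\frac12B(d_t,e_t)$. Hence
\[
a_t\la g_t,y_t-w\ra\le\Phi_t(w)-\Phi_{t-1}(w)+\beta_t^2\|g_t-g_{t-1}\|_*^2-\tfrac12B(d_{t-1},e_{t-1})-B(e_t,d_{t-1}).
\]
By \eqref{breg} and \eqref{key}, the two subtracted terms add up to at least
\[
\tfrac14\|d_{t-1}-e_{t-1}\|^2+\tfrac12\|e_t-d_{t-1}\|^2\ge\tfrac16\|e_t-e_{t-1}\|^2=\frac{\beta_t^2}{6\gamma_t^2}\|y_t-y_{t-1}\|^2 .
\]
It remains to use $\|g_t-g_{t-1}\|_*^2\le2\|F(y_t)-F(y_{t-1})\|_*^2+4\|b_t\|_*^2+4\|b_{t-1}\|_*^2$ and the definition of $\delta(\gamma_t)$.
\end{proof}

Next we sum Lemma~\ref{lem:step} over an arbitrary window and separate the noise.

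\begin{lemma}\label{lem:window}
Let $0\le i<j\le T$ and $\zeta\ge\sigma\max_{t>i}\sqrt{\beta_t}$. There are random variables $Z\ge0$ and $\Xi$ such that, simultaneously for all $w\in X$,
\begin{equation}\label{window}
V_j+\sum_{t=i+1}^ja_t\la F(y_t),y_t-w\ra\le V_i+A_iR|d_i|+A_j|w-z_j|\,(|d_j|+Z)+\Xi ,
\end{equation}
and
\[
\E Z\le\zeta,\qquad \E\,\Xi\le\sum_{t=i+1}^j\Big(2\beta_t^2\delta(\gamma_t)^2+8\beta_t\zeta^2+\beta_t\zeta\sqrt{6\,\E V_t}\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar b_t=A_t^{-1}\sum_{l=i+1}^ta_lb_l$, with $\bar b_i=0$. Applying \eqref{smooth} to the partial sums and using Assumption~\ref{as:noise}, we find
\[
\E|\bar b_t|_*^2\le\frac{\sigma^2}{A_t^2}\sum_{l=i+1}^ta_l^2\le\frac{\zeta^2}{A_t}\sum_{l=i+1}^ta_l\le\zeta^2 .
\]
Write $y_t-w=(y_t-z_t)-\sum_{l=t+1}^j(z_l-z_{l-1})+(z_j-w)$ and note that $z_l-z_{l-1}=\beta_le_l/A_{l-1}$. Changing the order of summation gives
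\[
\sum_{t=i+1}^ja_t\la b_t,y_t-w\ra=\sum_{t=i+1}^j\beta_t\la b_t-\bar b_{t-1},e_t\ra+A_j\la\bar b_j,z_j-w\ra .
\]
We add this identity to the sum of the inequalities of Lemma~\ref{lem:step}, and we use
\[
\Phi_j(w)-\Phi_i(w)\le V_i-V_j+A_j|w-z_j||d_j|+A_iR|d_i| .
\]
This proves \eqref{window} with $Z=|\bar b_j|_*$ and
\[
\Xi=\sum_{t=i+1}^j\Big(\beta_t^2\big(2\delta(\gamma_t)^2+4\|b_t\|_*^2+4\|b_{t-1}\|_*^2\big)+\beta_t\la b_t-\bar b_{t-1},e_t\ra\Big).
\]
The vector $e_t$ is bounded and $\mathcal F_{t-1}$-measurable, so $\E\la b_t,e_t\ra=0$. The Cauchy--Schwarz inequality and \eqref{Vbounds} give $\E[|\bar b_{t-1}|_*|e_t|]\le\zeta\sqrt{6\,\E V_t}$. Finally, $\beta_t^2\sigma^2\le\beta_t\zeta^2$.
\end{proof}

\section{Convergence Rates of the Algorithm}\label{sec:rates}

The first theorem places no restriction on the step sizes. It lets us discard any initial part of the run, however unstable that part was. The cut $s$ is chosen in the analysis, and the algorithm does not know it.

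\begin{theorem}\label{thm:main}
For any step sizes $\gamma_t>0$ and every $s\in\{0,\dots,\tau\}$,
\[
\E\,G(\bar y)\le17R\rho_s+45\lambda_T\rho_s^2,
\]
where
\[
\rho_s^2=\frac{R^2}{\lambda_s^2}+\sum_{t>s}\beta_t^2\delta(\gamma_t)^2+\sigma^2\Big(1+\sum_{t>s}\beta_t\Big)^2\max_{t>s}\beta_t .
\]
\end{theorem}

\begin{proof}
Put
\[
P=A_sR,\qquad \Delta=\sum_{t>s}\beta_t^2\delta(\gamma_t)^2,\qquad \Lambda=\sum_{t>s}\beta_t,\qquad \zeta=\sigma\max_{t>s}\sqrt{\beta_t},
\]
so that $\rho_s^2=P^2+\Delta+(1+\Lambda)^2\zeta^2$. Let $W=\max_{s\le t\le T}\E V_t$, which is finite by \eqref{Vbounds}. For every window with $i\ge s$, Lemma~\ref{lem:window} gives
\begin{equation}\label{Xi}
\E\,\Xi\le2\Delta+8\Lambda\zeta^2+\Lambda\zeta\sqrt{6W}.
\end{equation}

\emph{Step 1: the potential stays small after time $s$.} Take $i=s$ and $j>s$ in \eqref{window}, and choose $w=\sum_{t=s+1}^ja_ty_t/(A_j-A_s)$. By monotonicity,
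\[
\sum_{t=s+1}^ja_t\la F(y_t),y_t-w\ra\ge\sum_{t=s+1}^ja_t\la F(w),y_t-w\ra=0 .
\]
By \eqref{key}, $A_jz_j=A_sz_s+(A_j-A_s)w$. Hence $A_j|w-z_j|=A_s|w-z_s|\le P$, however large $A_j$ is. Taking expectations and using \eqref{Vbounds} and \eqref{Xi}, we get
\[
\E V_j\le\tfrac52P^2+P(\sqrt{2W}+\zeta)+2\Delta+8\Lambda\zeta^2+\Lambda\zeta\sqrt{6W}.
\]
This also holds for $j=s$, so the left-hand side can be replaced by $W$. We now use
\[
P\sqrt{2W}\le\tfrac W4+2P^2,\qquad \Lambda\zeta\sqrt{6W}\le\tfrac W4+6\Lambda^2\zeta^2,\qquad P\zeta\le\tfrac12(P^2+\zeta^2),
\]
and arrive at
\[
W\le10P^2+4\Delta+(12\Lambda^2+16\Lambda+1)\zeta^2\le12\rho_s^2 .
\]

\emph{Step 2: the last window.} Take $i=\tau$ and $j=T$ in \eqref{window}. We drop $V_T\ge0$, bound $|w-z_T|$ by $R$, maximize over $w$, and divide by $A_\tau=A_T/2=1/(2\lambda_T)$. This gives
\begin{equation}\label{cert}
\E\max_{w\in X}\frac1{A_\tau}\sum_{t>\tau}a_t\la F(y_t),y_t-w\ra\le R\big(3\sqrt{2W}+2\zeta\big)+2\lambda_T\big(W+\E\,\Xi\big).
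\end{equation}
By monotonicity, the left-hand side is at least $\E\,G(\bar y)$. Step 1 gives $3\sqrt{2W}+2\zeta\le17\rho_s$. Since $8\Lambda\le2(1+\Lambda)^2$, relation \eqref{Xi} gives $\E\,\Xi\le(2+\sqrt{72})\rho_s^2$, and so $2(W+\E\,\Xi)\le45\rho_s^2$.
\end{proof}

\subsection{One schedule for all exponents}

For $T\ge4$, consider the halving schedule with
\begin{equation}\label{schedule}
K=\lceil\log_4T\rceil,\qquad \eta_k=2^{-k},\qquad N_k=\Big\lceil\frac T{8K}+\frac T{8k(k+1)}\Big\rceil\quad(k<K),
\end{equation}
in which the last block takes the remaining iterations. The first $K-1$ blocks use at most $T/4+K-1\le T/2$ iterations. Hence $N_K\ge T/2$ and $\sqrt T/4\le\lambda_T\le\sqrt T$.

\begin{theorem}\label{thm:univ}
With the schedule \eqref{schedule}, which depends on $T$ only, the following bounds hold.
\begin{enumerate}[i)]
\item For any $\nu,M_\nu,\sigma\ge0$ and all $T\ge4$,
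\[
\E\,G(\bar y)\le C\,\frac{R^2+(L_\nu R^\nu+M_\nu)^2+\sigma^2}{\sqrt T}.
\]
\item For $\nu\in(0,1)$, $M_\nu=\sigma=0$ and all $T\ge T_0(\nu,L_\nu,R)$,
\[
G(\bar y)\le\frac{C}{\sqrt\nu}\,L_\nu R^{1+\nu}\Big(\frac{\ln T}T\Big)^{\frac{1+\nu}2}.
\]
\item For $\nu=1$, $M_1=\sigma=0$ and all $T\ge T_0(L_1)$,
\[
G(\bar y)\le C\,\frac{(1+L_1)\ln^2(2+L_1)\,R^2}T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case (i):} Take $s=\tau$, so that $\lambda_s\ge\sqrt T/2$. In the last block, $\beta_t\le1/N_K\le2/T$. Hence $\sum_{t>s}\beta_t\le1$ and $\sum_{t>s}\beta_t^2\le2/T$, which gives
\[
T\rho_s^2\le4R^2+2(L_\nu R^\nu+M_\nu)^2+8\sigma^2 .
\]
The claim follows from Theorem~\ref{thm:main} and $\lambda_T\le\sqrt T$.

\emph{Case (ii):} Let $N=T/(8K)$, $r=R/\sqrt N$ and $\gamma^*=r^{1-\nu}/(5L_\nu)$. As $T\to\infty$, we have $\gamma^*\to0$ and $\gamma^*\sqrt T\to\infty$. So for large $T$, some block $k$ satisfies $\gamma^*/2<\eta_k\le\gamma^*$. Let $s$ be the number of iterations before it. By Lemma~\ref{lem:block},
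\[
\rho_s^2\le\frac{4R^2}{(N\gamma^*)^2}+\frac{6L_\nu^2r^{2\nu}}{\nu N}=\Big(100+\frac6\nu\Big)\frac{L_\nu^2R^{2\nu}}{N^{1+\nu}} .
\]
In particular, $\lambda_T\rho_s\le\sqrt T\rho_s\le R$ for large $T$. Then Theorem~\ref{thm:main} gives $G(\bar y)\le62R\rho_s$.

\emph{Case (iii):} Let $k\ge1$ be the smallest integer with $2^k\ge5L_1$, so that $2^k\le2+10L_1$. For large $T$ we have $k<K$; let $s$ be the number of iterations before block $k$. Letting $r\to0$ in Lemma~\ref{lem:block}(ii) shows that $\rho_s=R/\lambda_s\le8k(k+1)2^kR/T$. Again $\lambda_T\rho_s\le R$ for large $T$, and $G(\bar y)\le62R\rho_s$.
\end{proof}

Part (i) is the parameter-free guarantee of \cite{CN}, up to constants. Parts (ii) and (iii) are delivered by the same step sizes and the same output weights.

\subsection{Tuned dependence on the problem constants}

The bound in Theorem~\ref{thm:univ}(i) is quadratic in $M_\nu$ and $\sigma$, whereas a tuned step size gives linear dependence. A wider sweep recovers the tuned dependence on all the constants, at the cost of logarithms.

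\begin{theorem}\label{thm:scale}
Consider the halving schedule with $K=2q$ blocks of equal length $N=T/K$ and $\eta_k=2^{q-k}$. Let $\nu\in(0,1]$ and
\[
\epsilon=\frac{L_\nu R^\nu}{\sqrt\nu}\Big(\frac KT\Big)^{\frac{1+\nu}2}+\frac{M_\nu K+\sigma K^{3/2}}{\sqrt T}.
\]
If $\gamma^*=R/(5N\epsilon)$ lies in $[2^{-q},2^q)$, then $\E\,G(\bar y)\le CR\epsilon$.
\end{theorem}

\begin{proof}
Choose the block $k$ with $\gamma^*/2<\eta_k\le\gamma^*$, and let $s$ be the number of iterations before it. With $r=R/\sqrt N$, we have $\epsilon\ge L_\nu r^\nu/\sqrt N$, and hence $5L_\nu\eta_k\le r^{1-\nu}$. Lemma~\ref{lem:block} gives $\sum_t\beta_t\le2K$ and bounds the three terms of $\rho_s^2$ by $100\epsilon^2$, $6\epsilon^2$ and $18\epsilon^2$. Since $\lambda_T=N\eta_K\le R/(5\epsilon)$, Theorem~\ref{thm:main} yields the claim.
\end{proof}

With $q=\lceil p\log_2T\rceil$, the condition asks only that $\gamma^*$ lie between $T^{-p}$ and $T^p$.

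\begin{remark}
The left-hand side of \eqref{cert} is an accuracy certificate \cite{NOR}. Our bounds therefore also hold for the objective error in convex minimization and for the duality gap in convex-concave problems. If $T$ is unknown, one runs the horizons $4,8,16,\dots$ in turn and reports the last completed output. If $X$ is a product of strategy sets, the updates \eqref{euclid} split among the players, who need not exchange any norm or test result.
\end{remark}

\begin{remark}
The exponent $\nu\in(0,1)$ also enters the step sizes of \cite[Section 5.2]{CN} for non-monotone VIs with a Minty solution. It is shown there, for arbitrary step sizes, that the smallest squared residual up to time $s$ is $O\big((1+\sum_{t\le s}\gamma_t^{2/(1-\nu)})/\sum_{t\le s}\gamma_t^2\big)$. Later iterates cannot spoil a minimum, so this case is much easier. Take the increasing steps $\gamma_t=T^{t/T-1}$, let $N=T/\ln T$, and choose $s$ with $\gamma_s\asymp N^{-(1-\nu)/2}$. The two geometric sums have orders $1$ and $N^\nu$. This gives $O((\ln T/T)^\nu)$ for all $\nu\in(0,1)$ at once.
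\end{remark}

\section{Lower Bounds for Predetermined Step Sizes}\label{sec:lower}

In this section the space is the Euclidean plane and the evaluations are exact. For $\nu\in[0,1]$, let $\mathcal P_\nu$ be the class of problems that satisfy Assumption~\ref{as:F} with $L_\nu=1$, $M_\nu=0$ and $\operatorname{diam}X\le2$. Each problem comes with a starting point. For a given method, $\mathcal G_\nu$ denotes the supremum over $\mathcal P_\nu$ of the dual gap of its output.

Both lower bounds use a thin triangle on which long steps make no progress. For $0<r\le1$ and $m>0$, let
\begin{equation}\label{triangle}
X=\{p:\ 0\le[p]_1\le1,\ |[p]_2|\le r(1-[p]_1)\},\qquad F(p)=\big(-\tfrac12mr,\ \varphi([p]_2)\big).
\end{equation}
Here $\varphi:[-r,r]\to[-m,m]$ is non-decreasing and satisfies $b\varphi(b)\ge0$ for all $b$. The mapping $F$ is monotone, and the starting point is $(0,r)$.

\begin{lemma}\label{lem:tri}
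For the problem \eqref{triangle}, let $u,p\in X$, $\eta>0$ and $p^+=\Pi_X[u-\eta F(p)]$. Then:
\begin{enumerate}[i)]
\item $G(u)\ge\frac12mr(1-[u]_1)$.
\item $[p^+]_1\le[u]_1+\frac12\eta mr$.
\item If $|\varphi([p]_2)|=m$ and $\eta\ge4r/m$, then $[p^+]_1\le[u]_1$. If in addition $[u]_1=0$, then $p^+$ is one of the corners $(0,\pm r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w=(1-\theta)u+\theta(1,0)$ with $0<\theta<1$, we have $\la F(w),u-w\ra\ge\frac12\theta mr(1-[u]_1)$. Letting $\theta\to1$ gives (i).

Let $q=u-\eta F(p)$, so that $[q]_1=[u]_1+\frac12\eta mr\ge0$. If $[p^+]_1>[q]_1$, then $([q]_1,[p^+]_2)$ would be a point of $X$ closer to $q$ than $p^+$. This proves (ii).

For (iii), by the symmetry of $X$ we may assume $\varphi([p]_2)=m$. The first claim is clear if $[p^+]_1=0$. Otherwise $-(1,r)$ is a feasible direction at $p^+$, so $\la p^+-q,(1,r)\ra\le0$. This reads
\[
[p^+]_1-[u]_1\le-\tfrac12\eta mr+r([u]_2-[p^+]_2)\le-\tfrac12\eta mr+2r^2\le0 .
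\]
If $[u]_1=0$, then $p^+$ lies on the segment $\{0\}\times[-r,r]$. Since $[q]_2\le-3r$, it equals $(0,-r)$.
\end{proof}

Let $\mathrm T(\nu,r)$ denote the problem \eqref{triangle} with $m=r^\nu/2$ and $\varphi(b)=mb/r$. It belongs to $\mathcal P_\nu$ because $(m/r)(2r)^{1-\nu}\le1$. For this problem, $4r/m=8r^{1-\nu}$ and $\frac12mr=r^{1+\nu}/4$.

\subsection{The logarithm is necessary}

A \emph{projection scheme} has predetermined step sizes $\eta_1,\dots,\eta_J>0$. From the starting point $p_0$ it generates
\[
p_j=\Pi_X[u_j-\eta_jF(p_{i(j)})],\qquad i(j)<j,\quad u_j\in\operatorname{conv}\{p_0,\dots,p_{j-1}\},
\]
and it returns a point of $\operatorname{conv}\{p_0,\dots,p_J\}$. The choices of $i(j)$, $u_j$ and the output are unrestricted and may depend on the problem. The scheme is \emph{annealed} if $\eta_j\le2\eta_i$ whenever $j>i$, which includes all non-increasing step sizes.

Annealed schemes include the projection, Korpelevich and Popov methods with such steps and with any anchoring, restarting or averaging of the above form. They include a grid search over constant step sizes, performed from large to small. By \eqref{euclid}, they also include our method with the schedule \eqref{schedule} and $J=2T$, since $\beta_t\le\frac12$ for large $T$.

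\begin{theorem}\label{thm:log}
Let $J\ge2$.
\begin{enumerate}[i)]
\item For every annealed projection scheme and every $\theta\in(0,1)$, all $\nu\in(0,1)$ outside a set of Lebesgue measure at most $\theta$ satisfy
\[
\mathcal G_\nu\ge\frac\theta{256}\Big(\frac{\ln J}J\Big)^{\frac{1+\nu}2}.
\]
\item For every projection scheme, annealed or not, and every $1\le K\le J$, there are $M\in\{2^{-1},\dots,2^{-K}\}$ and a problem \eqref{triangle} with $\|F(p)-F(p')\|\le M$ on which the gap of the output is at least $\frac M{23}\sqrt{K/J}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x>0$, let $S(x)=\sum_{j:\,\eta_j\le x}\eta_j/x$. This function counts the steps of size about $x$.

\emph{Case (i):} Let $r^2=\theta\ln J/(32J)$. Since $\ln J\le\sqrt J$, we have $\ln(1/r)\ge\frac14\ln J$. Run the scheme on $\mathrm T(\nu,r)$. By Lemma~\ref{lem:tri}(iii) and induction, all points $p_j$ are corners $(0,\pm r)$ until the first step smaller than $8r^{1-\nu}$. From that step on, all step sizes are at most $x_\nu=16r^{1-\nu}$. By Lemma~\ref{lem:tri}(ii), the first coordinate of the output is therefore at most
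\[
\tfrac14r^{1+\nu}x_\nu S(x_\nu)=4r^2S(x_\nu).
\]
If $S(x_\nu)\le1/(8r^2)$, then Lemma~\ref{lem:tri}(i) gives $\mathcal G_\nu\ge r^{1+\nu}/8$, which implies the stated bound. On the other hand, the substitution $x=x_\nu$ yields
\[
\int_0^1S(x_\nu)\,d\nu\le\frac1{\ln(1/r)}\sum_{j=1}^J\int_{\eta_j}^\infty\frac{\eta_j}{x^2}\,dx\le\frac{4J}{\ln J}.
\]
By Markov's inequality, the set of $\nu$ with $S(x_\nu)>1/(8r^2)$ has measure at most $32r^2J/\ln J=\theta$.

\emph{Case (ii):} Let $r^2=K/(8J)$ and $x_k=8r2^k$. Each step contributes at most $2$ to $\sum_{k=1}^KS(x_k)$. Hence $S(x_k)\le2J/K$ for some $k\le K$. Take $M=2^{-k}$ and $m=M/2$, so that $x_k=4r/m$. Let $\varphi(b)=m$ for $b\ge0$ and $\varphi(b)=-m$ otherwise. By Lemma~\ref{lem:tri}(ii) and (iii), the first coordinate of the output is at most $\frac12mr\,x_kS(x_k)=2r^2S(x_k)\le\frac12$. Its gap is then at least $mr/4\ge\frac M{23}\sqrt{K/J}$.
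\end{proof}

Part (i) matches Theorem~\ref{thm:univ}(ii). Given one annealed scheme for each $J$, any exponent with $\mathcal G_\nu=o((\ln J/J)^{(1+\nu)/2})$ lies in the exceptional set for all large $J$. By Fatou's lemma, these exponents are contained in a set of measure at most $\theta$. As $\theta$ is arbitrary, they form a null set. Part (ii) shows that some growth in $K$ is needed in Theorem~\ref{thm:scale}, in whatever order the steps are taken.

\subsection{The original method serves only one exponent}

We now consider the method of \cite{CN} with arbitrary predetermined weights $\pi_t\ge0$ that sum to one:
\begin{equation}\label{plain}
y_t=\Pi_X[x_{t-1}-\gamma_tF(y_{t-1})],\qquad x_t=\Pi_X[x_{t-1}-\gamma_tF(y_t)],\qquad \bar y=\sum_{t=1}^T\pi_ty_t .
\end{equation}

\begin{theorem}\label{thm:plain}
For the method \eqref{plain} with $1\ge\gamma_1\ge\dots\ge\gamma_T>0$, there is $\bar\gamma\in(0,1]$ such that
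\[
\mathcal G_\nu\ge\frac1{32}\Big(\frac{\bar\gamma}8\Big)^{\frac{1+\nu}{1-\nu}}\quad\forall\nu\in[0,1),
\qquad
\mathcal G_\nu\ge\frac1{50}\min\Big\{\frac1{\sqrt T},\frac1{T\bar\gamma}\Big\}\quad\forall\nu\in[0,1].
\]
Consequently, if $\mathcal G_\nu=O(T^{-(1+\nu)/2})$ for one $\nu<1$, then $\mathcal G_{\nu'}=\Omega(T^{-(1+\nu)/2})$ for every $\nu'\in[0,1]$.
\end{theorem}

\begin{proof}
Let $s$ be the first index with $\sum_{t\le s}\pi_t\ge\frac18$, and put $\bar\gamma=\gamma_s$.

For the first bound, use $\mathrm T(\nu,r)$ with $8r^{1-\nu}=\bar\gamma$. By Lemma~\ref{lem:tri}(iii), $[y_t]_1=0$ for all $t\le s$. Hence $[\bar y]_1\le\frac78$, and $G(\bar y)\ge r^{1+\nu}/32$.

For the second bound, identify the plane with $\mathbb C$ and let $X$ be the unit disc. Take $x_0=y_0=\frac12$ and
\[
F(x)=\mathrm i\kappa x,\qquad \kappa=\tfrac1{10}\min\{T^{-1/2},(T\bar\gamma)^{-1}\}.
\]
This problem lies in every $\mathcal P_\nu$, and $G(x)=\kappa\|x\|$. While the projections are inactive,
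\[
x_t=(1-\mathrm i\kappa\gamma_t)x_{t-1}-\kappa^2\gamma_t^2y_{t-1},
\]
so $\|x_t\|$ differs from $\|x_{t-1}\|$ by at most $2\kappa^2\le0.02/T$. By induction, $0.48\le\|x_t\|\le0.52$ and $\|y_t\|\le0.62$ for all $t$, and the projections stay inactive. For $t\ge s$, we have $\|y_t-x_{s-1}\|\le\kappa\sum_{l=s}^t\gamma_l\le0.1$. These indices carry weight more than $\frac78$. Therefore $\|\bar y\|\ge\frac78\cdot0.38-\frac18\ge\frac15$, which proves the second bound.

Finally, if $\mathcal G_\nu=O(T^{-(1+\nu)/2})$, the first bound forces $\bar\gamma=O(T^{-(1-\nu)/2})$. The second bound then gives the last claim.
\end{proof}

A constant step $\gamma$ gives $\mathcal G_\nu=O(1/(T\gamma)+\gamma^{(1+\nu)/(1-\nu)})$ for $\nu\in(0,1)$ \cite[Section 5.2]{CN}. With $\gamma=\max\{\bar\gamma,T^{-1/2}\}$, this meets Theorem~\ref{thm:plain} for all these $\nu$ at once. So no bounded non-increasing schedule improves on a constant step in \eqref{plain}. In this sense, Chakraborty and Nedi\'c are right that their method needs to know $\nu$.

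\section{Conclusion}\label{sec:concl}

Once its prox center follows the running average, Popov mirror-prox needs neither the H\"older exponent nor any adaptive rule. One predetermined schedule gives the tuned orders for Lipschitz, noisy and discontinuous mappings, and the tuned order with $T/\ln T$ in place of $T$ for every intermediate exponent. This logarithm cannot be removed by any annealed projection scheme. Two questions remain open. Our H\"older lower bound does not cover step sizes in arbitrary order, or steps that combine several mapping values. We also do not know the best powers of $K$ in the jump and noise terms of Theorem~\ref{thm:scale}.

\appendix
\section{Proofs of Preliminary Results}

\subsection{Proof of Lemma~\ref{lem:h}}\label{app:h}

Translate $X$ so that $0\in X$, and let $\phi(x)=\psi(x)-\psi(0)-\la\nabla\psi(0),x\ra$. Then $\frac\alpha2\|x\|^2\le\phi(x)\le D$ on $X$. For $\theta\ge0$ and $x\in X$, put
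\[
P(\theta,x)=\theta(\phi(x)+D),\qquad Q(\theta,x)=\frac{P(\theta,x)^2}D+D\theta^2,\qquad f(u)=\min_{\theta x=u}Q(\theta,x),
\]
with $f(u)=+\infty$ if $u$ has no such representation. Since $X$ is compact and $Q\ge D\theta^2$ is continuous, the minimum is attained and $f$ is closed. The function $f$ is positively homogeneous of degree two, and $f\le5D$ on $X$.

Take two pairs $(\theta,x)$ and $(\theta',x')$ with $\theta\ge\theta'$ and $\theta>0$. The midpoint of $\theta x$ and $\theta'x'$ is represented by $\bar\theta=(\theta+\theta')/2$ and $\bar x=(\theta x+\theta'x')/(\theta+\theta')$. Denote the three values of $P$ by $P,P',\bar P$, and likewise for $Q$. The strong convexity and non-negativity of $\phi$ give
\[
\frac{P+P'}2-\bar P\ge\frac{\alpha\theta\theta'}{4(\theta+\theta')}\|x-x'\|^2,\qquad \frac{P+P'}2+\bar P\ge D(\theta+\theta').
\]
Multiplying these inequalities and using the convexity of the square, we obtain
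\begin{align*}
\frac{Q+Q'}2-\bar Q&\ge\frac\alpha4\theta\theta'\|x-x'\|^2+\frac D4(\theta-\theta')^2\\
&\ge\frac\alpha4\|\theta'(x-x')\|^2+\frac\alpha8\|(\theta-\theta')x\|^2\ge\frac\alpha{12}\|\theta x-\theta'x'\|^2 .
\end{align*}
Since $f$ is closed, this midpoint inequality shows that $f$ is $(2\alpha/3)$-strongly convex. Hence $\nabla f^*$ is $3/(2\alpha)$-Lipschitz.

Let $H(v)=f^*(v)+f^*(-v)+\varepsilon\|v\|_2^2$, with $\varepsilon>0$ so small that $\nabla H$ is $(4/\alpha)$-Lipschitz. The function $H$ is even, homogeneous of degree two and strongly convex. Therefore $H^*$ is even, homogeneous of degree two, finite, differentiable and $(\alpha/4)$-strongly convex. Fenchel's inequality gives $H^*(x-y)\le f(x)+f(y)\le10D$ for $x,y\in X$. The function $h=(4/\alpha)H^*$ has the required properties. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

\emph{Part (i):} The bound on $\lambda_s$ follows from its definition. At the end of any block $l$ we have $\lambda_t\ge N\eta_l/2$. This is due to the next block if $l<K$, and to the definition of $\lambda_T$ if $l=K$. So the $j$th iteration from the end of a block has $\beta_t\le1/(N/2+j)$. It remains to note that $\sum_{j\ge1}(N/2+j)^{-2}\le2/N$.

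\emph{Part (ii):} Consider block $k+j$ and let $\theta=2^{-j}$. Its step size $\gamma$ satisfies $5L_\nu\gamma\le\theta r^{1-\nu}\le(\theta r)^{1-\nu}$. By \eqref{growth},
\[
\|F(x)-F(y)\|_*^2\le2L_\nu^2\|x-y\|^{2\nu}+2M_\nu^2 .
\]
If $\|x-y\|>\theta r$, then $5L_\nu\gamma\le\|x-y\|^{1-\nu}$, and the first term on the right is at most $\|x-y\|^2/(12\gamma^2)$. Otherwise it is at most $2L_\nu^2(\theta r)^{2\nu}$. Hence $\delta(\gamma)^2\le2L_\nu^2r^{2\nu}4^{-\nu j}+2M_\nu^2$. We sum over the blocks using part (i) and the inequality $1-4^{-\nu}\ge3\nu/4$ for $\nu\in(0,1]$. \qed

\end{document}
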